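# An Exact Threshold for the Inner Work of Inexact Proximal-Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal-gradient methods for a smooth convex function plus a sum of non-smooth convex functions. The proximity operator of the sum is approximated by warm-started randomized block coordinate descent, with no test of accuracy. Suppose the inner loop stops at a geometric time, each block is updated $T$ times per gradient on average, and the momentum is $\beta$. We show that the iterates have bounded second moments on every problem if and only if $T(1-3\beta)\geqslant 2(1-\beta)$. Under strict inequality they converge almost surely, with an $O(1/k)$ rate for Lipschitz non-smooth terms. The threshold is thus two passes for the basic method, and no budget supports a momentum of $1/3$. With a deterministic number of inner iterations, six passes suffice for the basic method and one does not.

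## 1 Introduction

Many regularizers are sums of simple terms, and lead to problems of the form

$$\min_{x\in\mathbb R^d}\ f(x):=g(x)+\sum_{i=1}^m h_i(x),\tag{1}$$

where all functions are convex and only $g$ is smooth. Overlapping group penalties and intersections of constraint sets are typical examples. Each $h_i$ has an inexpensive proximity operator, but their sum does not. A proximal-gradient method therefore needs an inner solver, commonly block coordinate descent (BCD) on the dual of the proximal problem, also known as Dykstra's algorithm [2, 3].

Schmidt, Le Roux and Bach [1] proved that the outer method keeps its rate if the inner errors decrease fast enough. Combined with an $O(1/n)$ guarantee for $n$ inner iterations, their condition asks for more than $k^2$ inner iterations at outer iteration $k$. Their experiments also try a strategy outside this theory: stop BCD after a constant number of iterations. They report reasonable performance with three, and state without proof that this strategy converges for the basic method.

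This cannot hold in general if BCD is restarted from zero. For $g(x)=\frac12\|x-b\|^2$ and a unit step, every outer iteration would repeat the same truncated computation. With a warm start, however, a natural question arises. *Is there an amount of inner work per gradient that is enough for every problem, and how does it depend on the momentum?*

We answer this question for randomized BCD. When the inner loop is stopped by coin flips, the critical number of passes over the blocks, in the mean-square sense, is

$$\tau=\frac{2(1-\beta)}{1-3\beta}\qquad(0\leqslant\beta<1/3),\tag{2}$$

and it is infinite for $\beta\geqslant1/3$. In Section 4 we state convergence above this threshold (Proposition 1) and instability below it (Proposition 2). We then treat a deterministic number of inner iterations (Proposition 3) and the accelerated method (Proposition 4). Section 5 gives consequences for structured sparsity and for the multi-block alternating direction method of multipliers (ADMM).

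## 2 Related Work

The outer method that we analyze starts from $y_0=x_0$ and iterates

$$z_k=y_{k-1}-\tfrac1Lg'(y_{k-1}),\qquad x_k\approx\operatorname*{argmin}_x\Big\{\tfrac L2\|x-z_k\|^2+\sum_ih_i(x)\Big\},\qquad y_k=x_k+\beta(x_k-x_{k-1}).\tag{3}$$

The basic method has $\beta=0$. The accelerated method of [1] replaces $\beta$ by $\beta_k=(k-1)/(k+2)$.

The analyses in [1, 4] control the accuracy of each proximal step. Machart et al. [5] optimize the bounds of [1] and arrive at constant inner counts, but these depend on a target accuracy and do not give convergence. Beck and Teboulle [6] observed that a fixed count without a warm start can fail.

The closest positive result is that of Chen and Loris [7], who prove convergence for any fixed number of warm-started dual proximal-gradient steps. Their outer iterate is the average of the inner iterates, and they leave the accelerated case open. Applied to (1), their inner solver moves all blocks simultaneously with a step of order $1/m$, so it is not BCD. Single-loop primal-dual methods [8, 9] also have constant work per iteration, and obtain it by changing the algorithm.

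When $g$ is linear, (3) with $\beta=0$ is a multi-block ADMM, which can diverge with one cyclic pass [10]. Sun, Luo and Ye [11] proved that a randomly permuted pass makes the expected iterates converge on square linear systems. They also proposed two variants with independent sampling, and set them aside because they diverged in simulations. Cipolla and Gondzio [12] showed that a bounded number of shuffled passes suffices for strongly convex quadratic programs, with a bound that depends on the data. Gao, Xu and Zhang [13] obtain convergence by following each random block update with a multiplier step of order $1/m$. None of these works identifies a threshold on the number of passes.

Our proofs borrow several tools:

- the usual potential for randomized coordinate descent [13, 14];
- an identity for geometric stopping times, used by Lei and Jordan [15];
- nearly parallel vectors, a standard hard instance for coordinate descent [16].

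The value $1/3$ appears as a sufficient condition for the exact inertial proximal-point method in Alvarez and Attouch [17]. In our setting it is also necessary.

## 3 Notation and Assumptions

For $w=(w_1,\dots,w_m)\in(\mathbb R^d)^m$, we write $r=\sum_iw_i$ and $\xi=z-r/L$. The dual of the proximal problem at $z$ is to minimize

$$\Phi_z(w)=\tfrac L2\|\xi\|^2+\sum_ih_i^*(w_i),$$

where $h_i^*$ is the convex conjugate of $h_i$. To *update block $i$* is to minimize $\Phi_z$ over $w_i$:

$$p_i=\operatorname*{argmin}_p\Big\{\tfrac L2\|p-\xi-w_i/L\|^2+h_i(p)\Big\},\qquad w_i\leftarrow w_i+L(\xi-p_i).\tag{4}$$

After this update we have $\xi=p_i$.

Outer iteration $k$ starts from the previous dual point $w_{k-1}$, performs some updates with $z=z_k$, and ends at $w_k$. It returns the last inner iterate, $x_k=z_k-r_k/L$. We consider two ways of choosing the updates.

- **Rule (R), random count.** Draw independent labels in $\{0,1,\dots,m\}$ with positive probabilities $\pi_0,\dots,\pi_m$. Update each block drawn, and stop at the first $0$. Block $i$ is then updated $T_i=\pi_i/\pi_0$ times on average, and we set $T=\min_iT_i$.
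- **Rule (F), fixed count.** Update $n$ blocks, drawn independently and uniformly. We set $T=n/m$.

We say that a sequence $s_k\geqslant0$ *grows exponentially* if $\limsup s_k^{1/k}>1$.

## 4 Convergence with Constant Inner Work

Our positive results use the following assumptions, denoted (**H**):

- $g$ is convex and $g'$ is $L$-Lipschitz;
- each $h_i$ is proper, convex and lower semi-continuous;
- there is a *primal-dual solution* $(x^*,w^*)$, meaning that $w_i^*\in\partial h_i(x^*)$ and $g'(x^*)+\sum_iw_i^*=0$;
- $h_i^*(w_{0,i})<\infty$ for all $i$.

The starting point enters the bounds through

$$C_0=L\|x_0-x^*\|^2+\frac{\|w_0-w^*\|^2}{2LT}+\frac{\Psi_0}{\tau},$$

where

$$\Psi_0=\tfrac L2\|z_1-r_0/L-x^*\|^2+\sum_i\big(h_i(x^*)+h_i^*(w_{0,i})-\langle w_{0,i},x^*\rangle\big).$$

When each $h_i$ is $M_i$-Lipschitz, we write $M^2=\sum_iM_i^2$.

We begin with the random count.

**Proposition 1 (Random count – Convergence).** *Assume (**H**) and run (3) with rule (R), $0\leqslant\beta<1/3$ and $T\geqslant\tau$. Then $\mathbb E\|x_k-x^*\|^2\leqslant10\tau C_0/L$ for all $k$. If $T>\tau$, then $(x_k,w_k)$ converges almost surely to a primal-dual solution. If moreover the $h_i$ are Lipschitz, then*

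$$\mathbb Ef\Big(\frac1k\sum_{l=1}^kx_l\Big)-f(x^*)\leqslant\frac1k\Big(16C_0+\frac{4\tau M^2}{L(T-\tau)}\Big).\tag{5}$$

All proofs are in the Appendix. For the basic method, the condition says that every block should be updated more than twice as often as the gradient is evaluated. It involves neither the number of blocks nor the conditioning of the problem. The total inner work for $k$ outer iterations is then $O(k)$ passes.

The threshold cannot be lowered.

**Proposition 2 (Random count – Instability).** *Let $0\leqslant\beta<1$ and $T(1-3\beta)<2(1-\beta)$. Take $d=m$, $g=0$, $T_i=T$, $w_0=0$, and let $h_i$ be the indicator of the hyperplane $q_i^\perp$. There exist $m$, linearly independent unit vectors $q_i$, and $x_0$ for which $\mathbb E\|x_k-x^*\|^2$ grows exponentially. If $\beta=0$, this holds for every $m$, all linearly independent unit vectors $q_i$, and every $x_0\neq0$.*

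Together, these propositions give the equivalence stated in the abstract. For instance, a momentum of $1/5$ requires four passes, and a momentum of $3/10$ requires fourteen.

We next return to the strategy of [1], in which the count is deterministic. The last inner iterate is then no longer distributed like a typical one, and controlling it costs a constant factor.

**Proposition 3 (Fixed count – Basic method).** *Assume (**H**) and run (3) with rule (F), $\beta=0$, $m\geqslant2$ and $n\geqslant6m$. Then $(x_k,w_k)$ has bounded second moments and converges almost surely to a primal-dual solution. Suppose the $h_i$ are Lipschitz, and let $\bar\xi_k$ be the average of the points $\xi$ preceding the first $nk$ block updates. Then*

$$\mathbb Ef(\bar\xi_k)-f(x^*)\leqslant\frac{120}{k}\Big(C_0+\frac{M^2}{LT}\Big).\tag{6}$$

*Conversely, if $(1-1/m)^n>1/3$, there is a problem on which $\mathbb E\|x_k-x^*\|^2$ grows exponentially. This includes the case $n=m\geqslant6$.*

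Finally, the momentum of the accelerated method tends to one, and here even the mean is unstable.

**Proposition 4 (Accelerated method).** *Let $\beta_k=(k-1)/(k+2)$. For every $T$ in rule (R), and for every $n$ in rule (F), there is a problem with $m=d=2$ and a starting point for which $\|\mathbb Ex_k-x^*\|$ grows exponentially.*

## 5 Applications

The matrix factorization problem used in [1] penalizes the Euclidean norm of each of the $n_r$ rows and $n_c$ columns of a matrix. Take each row and each column as a block. One pass then costs, on average, the same as one sweep over the rows and the columns. Propositions 1 and 3 apply with $M^2=n_r\lambda_{\rm row}^2+n_c\lambda_{\rm col}^2$, and no duality gap has to be computed.

Next, consider minimizing $\sum_i\varphi_i(u_i)$ subject to $\sum_iA_iu_i=b$, with closed proper convex $\varphi_i$. Assume that the Lagrangian has a saddle point and that the block subproblems have solutions. Set

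$$g(x)=-\langle b,x\rangle,\qquad h_i(x)=\varphi_i^*(A_i^\top x),\qquad w_i=A_iu_i.$$

A minimizer over $u_i$ of the augmented Lagrangian with penalty $1/L$ satisfies $A_i^\top p\in\partial\varphi_i(u_i)$, where $p=x-(\sum_lA_lu_l-b)/L$. Hence $A_iu_i\in\partial h_i(p)$, which is update (4). Step (3) with $\beta=0$ is the usual undamped multiplier update, and $L>0$ is arbitrary.

The two independently sampled methods of [11] are rule (R) with $T=1$ and rule (F) with $n=m$. Proposition 2 shows that the first is unstable in mean square on *every* nonsingular square linear system. Both become almost surely convergent, for every such convex problem and every penalty, after a change of one constant. In the first, the multiplier should be drawn less than half as often as each block. In the second, $6m$ blocks should be drawn instead of $m$.

## 6 Discussion

The threshold (2) comes from a balance of two effects. Each outer step raises the dual objective by moving the proximal center, and the block updates must dissipate this increase. For the basic method on the problems of Proposition 2, the balance is an exact conservation law at two passes.

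Our instability results concern moments. They do not rule out almost sure convergence somewhat below the threshold, and we have not determined the almost sure threshold. For $\beta>0$ our unstable problem needs many blocks, so a smaller budget may be enough for a given $m$. Under rule (F), we have only placed the critical number of passes between $\ln3$ and $6$.

## Appendix: Proofs of the propositions

We first normalize the problem. Dividing $f$ and $w$ by $L$, we may take $L=1$. Fix a primal-dual solution, translate $x$ by $x^*$ and $w$ by $w^*$, and replace the functions by

$$g(x^*+\cdot)-g(x^*)-\langle g'(x^*),\cdot\rangle\quad\text{and}\quad h_i(x^*+\cdot)-h_i(x^*)-\langle w_i^*,\cdot\rangle .$$

The algorithm commutes with this change. Now $g$, $h_i$ and $h_i^*$ are nonnegative and vanish at $0$, the function $f$ is the suboptimality, and $\Psi_0=\Phi_{z_1}(w_0)$. An $M_i$-Lipschitz term becomes $2M_i$-Lipschitz.

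We use the inequality [18, Theorem 2.1.5]

$$g(s)\geqslant g(t)+\langle g'(t),s-t\rangle+\tfrac12\|g'(s)-g'(t)\|^2.\tag{7}$$

With $a=g'(y)$, it gives $g(y)\geqslant\frac12\|a\|^2$ and $\langle y,a\rangle\geqslant g(y)+\frac12\|a\|^2\geqslant\|a\|^2$.

For given $z$ and $w$, let $w[i]$ be the result of updating block $i$, and define

$$G_i=\xi-p_i,\quad D_i=\Phi_z(w)-\Phi_z(w[i]),\quad D=\sum_iD_i,\quad H=\sum_ih_i^*(w_i),\quad R=\sum_ih_i(p_i).$$

We write $G=(G_1,\dots,G_m)$. In the proofs for rule (R), $G_k$, $D_k$, $H_k$ and $R_k$ denote these quantities at $(z_k,w_k)$, where $\xi=x_k$.

**Lemma 1.** *We have $D_i\geqslant\frac12\|G_i\|^2$ and*

$$\langle G,w\rangle+\tfrac12\|G\|^2=\langle\xi,r\rangle+D-H-R.\tag{8}$$

*Moreover, for every $\tilde w$, with sum $\tilde r$,*

$$\Phi_z(\tilde w)-\Phi_z(w)\geqslant\tfrac12\|\tilde r-r\|^2-\langle G,\tilde w-w\rangle+\tfrac12\|G\|^2-D.\tag{9}$$

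**Proof.** Since $w_i+G_i\in\partial h_i(p_i)$, we have $h_i^*(w_i+G_i)=\langle p_i,w_i+G_i\rangle-h_i(p_i)$. Therefore

$$D_i=\tfrac12\|G_i\|^2+h_i(p_i)+h_i^*(w_i)-\langle p_i,w_i\rangle .$$

Fenchel's inequality gives the first claim, and summing over $i$ gives (8). Fenchel's inequality also yields

$$h_i^*(\tilde w_i)\geqslant h_i^*(w_i)+\langle p_i,\tilde w_i-w_i\rangle+\tfrac12\|G_i\|^2-D_i.$$

Summing this and adding $\frac12\|z-\tilde r\|^2-\frac12\|\xi\|^2=\frac12\|\tilde r-r\|^2-\langle\xi,\tilde r-r\rangle$ gives (9). ∎

Let $w^0,w^1,\dots$ be the inner iterates of one outer iteration. Lemma 1 implies $0\leqslant\Phi_z(w^j)\leqslant\Phi_z(w^0)$ and $\|w^j-w^0\|^2\leqslant2j\Phi_z(w^0)$. The next lemma therefore applies to $\Phi_z$ and to all polynomials in $w$.

**Lemma 2.** *Under rule (R), let $N$ be the number of updates. If $\psi(w^j)$ is bounded by a polynomial in $j$, then*

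$$\mathbb E\psi(w^N)-\psi(w^0)=\sum_iT_i\,\mathbb E\big[\psi(w^N[i])-\psi(w^N)\big].\tag{10}$$

**Proof.** Let $q=1-\pi_0$. We may generate an infinite sequence of updates, with block probabilities $\pi_i/q$, and independently draw $N$ with $\mathbb P(N=j)=\pi_0q^j$. The left side of (10) equals

$$\sum_jq^{j+1}\mathbb E[\psi(w^{j+1})-\psi(w^j)]=\sum_jq^j\sum_i\pi_i\,\mathbb E[\psi(w^j[i])-\psi(w^j)],$$

which is the right side. ∎

We now study the outer step as a deterministic map. A state is a pair $(x,v)$, where $v$ is the last displacement. It determines $y=x+\beta v$, $a=g'(y)$ and $z=y-a$.

Given an *arbitrary* next point $x_+$, the next state is $(x_+,v_+)$ with $v_+=x_+-x$. For a function $Q$ of the state, we write $[Q]=Q_+-Q$. Set $\delta=v_+-v$, $u=x_+-y$ and $r=z-x_+$, so that

$$u=(1-\beta)v_++\beta\delta,\qquad y_+-y=v_++\beta\delta,\qquad r=-(u+a).$$

Define

$$X=\tfrac{1-\beta}2\|x\|^2+\beta\langle x,v\rangle+\tfrac\beta2\|v\|^2,\qquad Y=\tfrac{\beta(2-\beta)}2\|v\|^2.$$

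Substituting $x=x_+-v_+$ and $v=v_+-\delta$ gives the identities

$$\langle x_+,u\rangle=[X]+\tfrac{1-3\beta}2\|v_+\|^2+\tfrac\beta2\|\delta\|^2,\tag{11}$$

$$\langle y_+-y,u\rangle=[Y]+(1-\beta)\|v_+\|^2+\tfrac{\beta(2+\beta)}2\|\delta\|^2.\tag{12}$$

Moving the proximal center from $z$ to $z_+$ changes the dual objective by

$$J=\tfrac12\|z_+-r\|^2-\tfrac12\|z-r\|^2=[\tfrac12\|z\|^2]+\langle z_+-z,u+a\rangle.\tag{13}$$

**Lemma 3.** *Let $0\leqslant\beta<1/3$, let $c=\tau-1=(1+\beta)/(1-3\beta)$, and set*

$$U=\tau X-Y-\tfrac12\|z\|^2+(1+2\beta c)g(y)-\beta(1+2c)\langle a,v\rangle+\Big(\tfrac12+\tfrac{\beta c(3-2\beta)}3\Big)\|a\|^2 .$$

*For every state and every $x_+$,*

$$\tau\langle x_+,r\rangle+J+[U]\leqslant-\tfrac\tau{12}\langle y,a\rangle.\tag{14}$$

*Moreover, $U(x,v)\geqslant\frac1{10}\|y\|^2$ and $U(x,0)\leqslant\tau\|x\|^2$.*

**Proof.** We use the relations $\tau-2-\beta=3\beta c$ and $1-c(1-\beta)=-\beta(1+2c)$. By (13), we can write $\tau\langle x_+,r\rangle+J-[\frac12\|z\|^2]=S_0+S_1$, where

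$$S_0=-\tau\langle x_+,u\rangle+\langle y_+-y,u\rangle,$$

$$S_1=-\tau\langle y,a\rangle+\langle a,\,y_+-y-cu\rangle-\langle a_+,u\rangle+\tfrac12\|a_+-a\|^2-[\tfrac12\|a\|^2].$$

When we insert (11) and (12), the terms in $\|v_+\|^2$ cancel by the definition of $\tau$. This leaves

$$S_0=-[\tau X-Y]-\tfrac32c\|\beta\delta\|^2.$$

By (7), the quantity $\langle a_+,y_+-y\rangle-\frac12\|a_+-a\|^2-[g(y)]$ is nonnegative. Add $1+2\beta c$ times this quantity to $S_1$. The vectors paired with $a_+$ and with $a$ become

$$(1+2\beta c)(y_+-y)-u=\beta(1+2c)v_++2\beta^2c\,\delta,\qquad y_+-y-cu=-\beta(1+2c)v-3\beta c\,\delta .$$

Consequently,

$$S_0+S_1\leqslant-\tau\langle y,a\rangle-\Big[\tau X-Y+(1+2\beta c)g(y)-\beta(1+2c)\langle a,v\rangle+\tfrac12\|a\|^2\Big]+cE,$$

where

$$\begin{aligned}E&=-\tfrac32\|\beta\delta\|^2+\langle2\beta a_+-3a,\beta\delta\rangle-\beta\|a_+-a\|^2\\&\leqslant\tfrac16\|2\beta a_+-3a\|^2-\beta\|a_+-a\|^2\\&=\tfrac{(3-2\beta)^2}6\|a\|^2-\tfrac{\beta(3-2\beta)}3\big[\|a\|^2\big].\end{aligned}$$

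On $[0,1/3]$ we have

$$11(1-\beta)-(1+\beta)(3-2\beta)^2=2(1-2\beta)^2-4\beta^3>0,$$

which means that $c(3-2\beta)^2/6\leqslant11\tau/12$. Since $\|a\|^2\leqslant\langle y,a\rangle$, we obtain (14).

For the lower bound on $U$, apply (14) twice with next point $0$. This reaches the state $(0,0)$, where $U=0$. As $\tau\geqslant2$,

$$U\geqslant\tfrac12\|z-z_+\|^2+\tfrac12\|z_+\|^2+\tfrac16\|a\|^2\geqslant\tfrac14\|z\|^2+\tfrac16\|a\|^2\geqslant\tfrac1{10}\|z+a\|^2.$$

For the upper bound, use $g(x)\leqslant\frac12\|x\|^2$ and $\|a\|\leqslant\|x\|$:

$$U(x,0)=(\tfrac12+\beta c)\|x\|^2+(1+2\beta c)g(x)+\langle x,a\rangle+\tfrac{\beta c(3-2\beta)}3\|a\|^2\leqslant(2+3\beta c)\|x\|^2.$$

The last constant equals $\tau-\beta$. ∎

### A.1 Convergence with a random count

We prove Proposition 1. Write $v_k=x_k-x_{k-1}$ with $v_0=0$, and $a_k=g'(y_k)$. Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ outer iterations, and let $W(w)=\sum_i\|w_i\|^2/(2T_i)$. Lemma 2 and (8) give

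$$\mathbb E_{k-1}W(w_k)-W(w_{k-1})=\mathbb E_{k-1}\big[\langle x_k,r_k\rangle+D_k-H_k-R_k\big],\tag{15}$$

$$\mathbb E_{k-1}\Phi_{z_k}(w_k)-\Phi_{z_k}(w_{k-1})\leqslant-T\,\mathbb E_{k-1}D_k,\tag{16}$$

with equality in (16) if all the $T_i$ are equal. Define

$$V_k=\tau W(w_k)+\Phi_{z_{k+1}}(w_k)+U(x_k,v_k).$$

Its three terms are nonnegative, and $V_0\leqslant\tau C_0$. Adding (14), (16) and $\tau$ times (15), we get

$$\mathbb E_{k-1}\big[V_k+(T-\tau)D_k+\tau(H_k+R_k)\big]+\tfrac\tau{12}\langle y_{k-1},a_{k-1}\rangle\leqslant V_{k-1}.\tag{17}$$

#### A.1.1 Bounding the iterates

By Lemma 3 and (17), $\mathbb E\|y_k\|^2\leqslant10\tau C_0$. Since

$$x_k=\frac{y_k+\beta x_{k-1}}{1+\beta},\tag{18}$$

the same bound holds for $x_k$, by convexity and induction.

Now let $T>\tau$. Then $D_k$, $H_k$, $g(y_k)$ and $\|a_k\|^2$ have summable expectations. By (11) and $\langle y,a\rangle\geqslant0$,

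$$\langle x_k,r_k\rangle\leqslant X_{k-1}-X_k-\tfrac{1-3\beta}2\|v_k\|^2+\|v_k-\beta v_{k-1}\|\,\|a_{k-1}\|.$$

The form $X$ is nonnegative for $\beta\leqslant1/2$. Summing (15), we find that $\Sigma_k=\sum_{l\leqslant k}\mathbb E\|v_l\|^2$ satisfies

$$\tfrac{1-3\beta}2\Sigma_k\leqslant W(w_0)+X_0+\sum_l\mathbb ED_l+2\Big(\Sigma_k\sum_l\mathbb E\|a_l\|^2\Big)^{1/2}.$$

So $\Sigma_k$ is bounded. Almost surely, $v_k$, $a_k$, $r_k$, $G_k$, $H_k$ and $g(y_k)$ therefore tend to $0$.

The nonnegative supermartingale $V_k$ converges almost surely, so $(x_k,w_k)$ is almost surely bounded. By the limits above, $V_k/\tau$ differs by $o(1)$ from $W(w_k)+\frac{1-\beta}2\|x_k\|^2$. Thus the distance from $(x_k,w_k)$ to the chosen solution converges, in a norm that does not depend on that solution.

We conclude by the standard argument of [19]. Almost surely, the distance converges for every point of a countable dense set of solutions, and hence for every solution. Since $w_{k,i}+G_{k,i}\in\partial h_i(x_k-G_{k,i})$ and $r_k+a_{k-1}\to0$, every cluster point is a primal-dual solution. The distance to such a point converges, and its limit must be $0$.

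#### A.1.2 Bounding the function values

Let a bar denote the average over outer iterations $1,\dots,k$. Since $\bar x=\bar p_i+\bar G_i$, convexity and the Lipschitz property give

$$f(\bar x)\leqslant\frac1k\sum_{l=1}^k\big(g(x_l)+R_l\big)+2M\|\bar G\|.\tag{19}$$

By (18), $\sum_{l=1}^kg(x_l)\leqslant\sum_{l=0}^kg(y_l)$. By (17), the expectation of the sum in (19) is then at most $12C_0$.

To bound $\bar G$, let $A_{l,i}=w_{l,i}-w_{l-1,i}$ and $Z_{l,i}=A_{l,i}/T_i-G_{l,i}$. Apply Lemma 2 to $w_i$ and to $\|w_i-w_{l-1,i}\|^2$. This gives $\mathbb E_{l-1}Z_{l,i}=0$ and

$$\mathbb E\|A_{l,i}\|^2=T_i\,\mathbb E\big[2\langle A_{l,i},G_{l,i}\rangle+\|G_{l,i}\|^2\big].$$

It follows that $\mathbb E\|Z_{l,i}\|^2=(1+1/T_i)\,\mathbb E\|G_{l,i}\|^2$, so $\mathbb E\|Z_l\|^2\leqslant3\mathbb ED_l$. The $A_l$ telescope and the $Z_l$ are orthogonal martingale differences. Using $\mathbb EW(w_k)\leqslant C_0$,

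$$k\,\mathbb E\|\bar G\|\leqslant2\sqrt{\frac{2C_0}T}+\sqrt{\frac{3\tau C_0}{T-\tau}}\leqslant4\sqrt{\frac{\tau C_0}{T-\tau}}.$$

Substituting in (19) and using $2st\leqslant s^2+t^2$ proves (5). ∎

### A.2 Instability with a random count

We prove Proposition 2. Here $x^*=0$, $w_i\in\mathbb Rq_i$ and $G_i=\langle q_i,\xi\rangle q_i$. Also $H=R=0$ and $D=\frac12\|G\|^2$.

By assumption, there is $\theta>T$ with $\theta(1-3\beta)\leqslant2(1-\beta)$. Set $\delta_k=v_k-v_{k-1}$ and

$$V_k=\theta W(w_k)+\Phi_{z_{k+1}}(w_k)-\tfrac12\|z_{k+1}\|^2+\theta X_k-Y_k .$$

Then $V_0=\theta(1-\beta)\|x_0\|^2/2>0$. The equalities (11)–(13), (15) and (16) give

$$\begin{aligned}\mathbb E[V_k-V_{k-1}]&=(\theta-T)\mathbb ED_k+\Big(1-\beta-\theta\tfrac{1-3\beta}2\Big)\mathbb E\|v_k\|^2-\tfrac\beta2(\theta-2-\beta)\mathbb E\|\delta_k\|^2\\&\geqslant(\theta-T)\mathbb ED_k-\tfrac{\beta\theta}2\mathbb E\|\delta_k\|^2.\end{aligned}\tag{20}$$

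#### A.2.1 Bounding the second differences

This step is needed only when $\beta>0$. Let $m\geqslant2$ and $e=\sum_iq_i/\|\sum_iq_i\|$. Choose the $q_i$ linearly independent and so close together that $\|q_i-e\|\leqslant\epsilon\leqslant1/2$. Take $x_0\ne0$ orthogonal to $e$, and set $x_{-1}=x_0$ and $\delta_0=0$. Sums over $l$ below run from $1$ to $k$.

Since $\|\sum_iq_i\|\geqslant7m/8$, the Cauchy–Schwarz inequality gives $\langle e,x_l\rangle^2\leqslant3D_l/m$. As $\delta_l=x_l-2x_{l-1}+x_{l-2}$,

$$\sum_l\mathbb E\langle e,\delta_l\rangle^2\leqslant\frac{48}m\sum_l\mathbb ED_l.$$

Let $\Pi$ be the projector onto $e^\perp$, so that $\|\Pi G_i\|\leqslant\epsilon\|G_i\|$. Put $b_l=\Pi(r_l-r_{l-1})$. By Lemma 2,

$$\begin{aligned}\mathbb E\|b_l\|^2&=T\,\mathbb E\Big[2\Big\langle b_l,\sum_i\Pi G_{l,i}\Big\rangle+\sum_i\|\Pi G_{l,i}\|^2\Big]\\&\leqslant\tfrac12\mathbb E\|b_l\|^2+(4T^2m+2T)\epsilon^2\,\mathbb ED_l.\end{aligned}$$

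Moreover, $r_l-r_{l-1}=\beta\delta_{l-1}-\delta_l$. Minkowski's inequality then gives $\sum_l\mathbb E\|\Pi\delta_l\|^2\leqslant(1-\beta)^{-2}\sum_l\mathbb E\|b_l\|^2$. Altogether,

$$\sum_l\mathbb E\|\delta_l\|^2\leqslant\Big(\frac{48}m+\frac{(8T^2m+4T)\epsilon^2}{(1-\beta)^2}\Big)\sum_l\mathbb ED_l.$$

Choose $m$ large and then $\epsilon$ small, so that the factor in parentheses is at most $(\theta-T)/\theta$.

#### A.2.2 Exponential growth

Because the $q_i$ span $\mathbb R^m$, the quantity $D_l$ is a positive definite quadratic form in $x_l$. Summing (20), we obtain, for some $c_1>0$,

$$\mathbb EV_k\geqslant\Sigma_k:=V_0+c_1\sum_{l=1}^k\mathbb E\|x_l\|^2.$$

Because the $q_i$ are linearly independent, $w_k$ is a linear function of $r_k=\beta v_{k-1}-v_k$. So $V_k$ is a fixed quadratic form in $(x_k,x_{k-1},x_{k-2})$. Hence $\Sigma_k\leqslant c_2(\Sigma_k-\Sigma_{k-3})$ for some $c_2$ and all $k\geqslant3$. As $\Sigma_0>0$, the sequence $\Sigma_k$ grows exponentially, and so does $\mathbb E\|x_k\|^2$. ∎

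### A.3 The basic method with a fixed count

We prove Proposition 3. Consider one outer iteration, and condition on the past. A superscript $j$ denotes the value after $j$ updates, and $\overline Q=\frac1n\sum_{j=0}^{n-1}\mathbb EQ^j$. Define

$$B=\overline\Phi-\mathbb E\Phi^n+\tfrac12\overline{\|r\|^2}.$$

#### A.3.1 Bounding the last inner iterate

We claim that

$$B\geqslant\tfrac{11}{64}\,\mathbb E\|r^n\|^2.\tag{21}$$

Let $d_j=\mathbb E[\Phi^j-\Phi^{j+1}]=\mathbb ED^j/m$, so that $d_j\geqslant\mathbb E\|G^j\|^2/(2m)$. Let $s=\lceil n/4\rceil$. All sums in this step run over $s\leqslant j<n$. By convexity,

$$\sum_j\frac1{2j-s+1}\leqslant\int_s^n\frac{dt}{2t-s}\leqslant\tfrac12\ln7<1.$$

The conditional mean of $w^{j+1}-w^j$ is $G^j/m$. Together with the weighted Cauchy–Schwarz inequality, this gives

$$\begin{aligned}\sum_j\mathbb E\langle G^j,w^n-w^j\rangle&=\frac1{2m}\mathbb E\Big[\Big\|\sum_jG^j\Big\|^2+\sum_j\|G^j\|^2\Big]\\&\leqslant\sum_j(2j-s+2)\frac{\mathbb E\|G^j\|^2}{2m}.\end{aligned}$$

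Now sum (9) with $w=w^j$ and $\tilde w=w^n$. Since $s\geqslant m$,

$$\begin{aligned}\sum_j\tfrac12\mathbb E\|r^n-r^j\|^2&\leqslant\sum_j\Big(-(j-s+1)d_j+(2j-s+2-m)\frac{\mathbb E\|G^j\|^2}{2m}+md_j\Big)\\&\leqslant\sum_j(j+1)d_j\leqslant n(\overline\Phi-\mathbb E\Phi^n).\end{aligned}$$

Therefore

$$nB\geqslant\sum_j\tfrac12\mathbb E\big[\|r^n-r^j\|^2+\|r^j\|^2\big]\geqslant\tfrac{n-s}4\,\mathbb E\|r^n\|^2.$$

For $n\geqslant12$ we have $n-s\geqslant11n/16$, which proves (21).

#### A.3.2 Bounding the iterates and the function values

Let $W=\|w\|^2/(2T)$. Use (8), together with $\langle\xi,r\rangle-H=\frac12\|z\|^2-\Phi-\frac12\|r\|^2$, to obtain

$$\mathbb EW^n-W^0=\tfrac12\|z_k\|^2-\mathbb E\Phi^n-B+\overline D-\overline R,\qquad\mathbb E\Phi^n-\Phi^0=-T\overline D.$$

For the outer step, we have $z_k-z_{k+1}=r_k+a_k$. Convexity gives $\langle a_k,r_k\rangle\leqslant g(z_k)-g(x_k)$, and the gradient step gives $g(z_{k+1})\leqslant g(x_k)$. Thus

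$$\Phi_{z_{k+1}}(w_k)-\Phi_{z_k}(w_k)\leqslant\tfrac12\|z_{k+1}\|^2-\tfrac12\|z_k\|^2+\|r_k\|^2+g(z_k)-g(z_{k+1}).$$

Also, $\frac12\|z_{k+1}\|^2\leqslant\frac12\|x_k\|^2-g(x_k)$ by (7). Take $\lambda=0.17$, which lies between $1/6$ and $11/64$, and set

$$V_k=W(w_k)+\lambda\big(\Phi_{z_{k+1}}(w_k)+g(z_{k+1})\big)+\tfrac{1-\lambda}2\|z_{k+1}\|^2.$$

Then $V_0\leqslant C_0$. The preceding relations and (21) give

$$\begin{aligned}\mathbb E_{k-1}\big[V_k+H^n+g(x_k)\big]+\overline R&\leqslant V_{k-1}-(\lambda T-1)\overline D-B+\lambda\mathbb E\|r^n\|^2\\&\leqslant V_{k-1}-\tfrac1{100}\Big(\overline D+\tfrac12\overline{\|r\|^2}\Big).\end{aligned}\tag{22}$$

This bounds the second moments of $w_k$ and $z_k$, and hence of $x_k=z_k-r_k$. It also shows that $r_k$, $a_k$, $g(x_k)$, $H^n$ and $G^0$ tend to $0$ almost surely. So $W(w_k)+\frac12\|x_k\|^2$ converges, and every cluster point is a primal-dual solution. Almost sure convergence follows as in A.1.1.

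For the rate, apply the argument of (19) to the $nk$ inner points. Smoothness gives $g(\xi^j)\leqslant g(x_{k-1})+\frac12\|r^j\|^2$. By (22), the terms in $g$ and $R$ therefore contribute at most $101C_0/k$.

The martingale differences $w^{j+1}-w^j-G^j/m$ have second moments at most $\mathbb E\|G^j\|^2/m$. These sum to at most $200TC_0$ over the whole run. Since $\mathbb E\|w_k\|^2\leqslant2TC_0$, the average of $G$ has expected norm at most $17\sqrt{C_0/T}/k$. Hence $\mathbb Ef(\bar\xi_k)\leqslant(118C_0+17M^2/T)/k$, which implies (6).

#### A.3.3 The converse

Take $d=1$ and $g=0$. Let $h_1$ be the indicator of $\{0\}$ and let the other $h_i$ vanish. Start from $x_0\neq0$ and $w_0=0$.

With probability $\rho=(1-1/m)^n$, block $1$ is never drawn and $(x,r)$ moves to $(x-r,r)$. Otherwise it moves to $(0,x)$. For $Q=x^2+r^2-\frac{2\rho}{1-\rho}xr$, a direct computation gives

$$\mathbb EQ_{k+1}-\mathbb EQ_k=\frac{3\rho-1}{1-\rho}\,\mathbb Er_k^2.$$

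We also have $\mathbb Er_{k+1}^2\geqslant(1-\rho)\mathbb Ex_k^2$. If $\rho>1/3$, it follows that $0<\mathbb EQ_k\leqslant c_3(\mathbb EQ_{k+2}-\mathbb EQ_k)$ for some $c_3$. Thus $\mathbb EQ_k$ grows exponentially. Since $r_k=x_{k-1}-x_k$, so does $\mathbb Ex_k^2$. ∎

### A.4 The accelerated method

We prove Proposition 4, using the problem of Proposition 2 with $m=2$ and arbitrary $w_{0,i}\in\mathbb Rq_i$. Let $\Lambda=q_1q_1^\top+q_2q_2^\top$. The inner loop multiplies $\xi$ by a random matrix independent of the past. Its mean is $(I+T\Lambda)^{-1}$ under rule (R) and $(I-\Lambda/2)^n$ under rule (F).

For nearly parallel $q_1$ and $q_2$, this mean has an eigenvalue $1/(1+\sigma)$ with $0<\sigma<1$. Let hats denote expected components along the corresponding eigenvector. Then

$$\hat x_{k-1}=\hat x_k-\hat v_k,\qquad\beta_{k-1}\hat v_{k-1}=\hat v_k+\hat r_k,\qquad\hat r_{k-1}=\hat r_k-\sigma\hat x_k .$$

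For $k\geqslant3$, the vector $s_k=(\hat x_k,-\hat v_k,-\hat r_k)$ therefore satisfies $s_k=P_ks_{k-1}$. The matrices $P_k$ are invertible, and

$$P_k^{-1}\longrightarrow\begin{pmatrix}1&1&0\\0&1&1\\\sigma&0&1\end{pmatrix}.$$

The limit has one eigenvalue $1+\sigma^{1/3}>1$, and two of squared modulus $1-\sigma^{1/3}+\sigma^{2/3}<1$. So $\lim P_k$ expands a plane and contracts a line.

In its eigencoordinates, consider the cone where the expanding component is at least as large as the contracting one. For some $K\geqslant2$ and all $k>K$, the matrix $P_k$ preserves this cone and enlarges the expanding component by a fixed factor greater than one.

The linear map $(\hat x_0,\hat r_0)\mapsto s_K$ is injective, because $s_2$ determines $(\hat x_1,\hat r_1)$, and hence $\hat r_0$ and $\hat x_0=\hat x_1+\hat r_1$. Its range is a plane in $\mathbb R^3$, so it contains a nonzero vector of the expanding plane. From the corresponding starting point, $\|s_k\|$ grows exponentially. Since $s_k$ is a bounded linear function of $(\hat x_k,\hat x_{k-1},\hat x_{k-2})$, so does $|\hat x_k|$. ∎
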